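\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lin}{L^{(in)}}
\newcommand{\Lout}{L^{(out)}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Telescoping Cubes: A Short Convergence Proof for Meta-Wrapper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meta-Wrapper selects user interests in click-through rate (CTR) prediction by
running mini-batch gradient descent on an unrolled bilevel objective. Its
convergence theorem makes three statements: the objective is monotone, its
gradient tends to zero, and the smallest squared gradient norm among the first
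$k$ iterates has order $k^{-1/2+\epsilon}$. In this paper, we prove the two
convergence statements, almost surely and in expectation, from one induction and
two telescoping sums. The key step telescopes the cube of the gradient norm. It
replaces the analysis of oscillating subsequences in the usual proofs, and no
martingale convergence theorem is needed. The monotonicity statement is false as
printed. We give counterexamples and prove a corrected version. We also show that
the rate must be read as an upper bound, and the update as the full gradient of
the loss.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} CTR model estimates how likely a user is to click on an item,
often by selecting the relevant part of the user's history. Cao, Xu, Yang and
Huang \cite{MW} learn such a selector with a method named Meta-Wrapper. It takes a
few gradient steps on one batch, evaluates the result on a second batch, and
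differentiates through the whole computation. Their Theorem~1 asserts that this
procedure approaches stationary points.

The most delicate assertion is that the gradient vanishes along the \emph{whole}
sequence of iterates. Write $a_i$ for the gradient norm and $\gamma_i$ for the
learning rate. A standard descent estimate gives
$\sum_i\gamma_i a_{i-1}^2<\infty$, which by itself yields only
$\liminf_i a_i=0$. The available arguments leave two problems:
\begin{itemize}
\item \textbf{An incomplete proof}: The argument in \cite{MW} only excludes that
$a_i$ is eventually bounded away from zero. It therefore stops at the lower limit.
\item \textbf{An indirect completion}: The usual way to reach the limit is to
suppose that $a_i$ oscillates, construct the times at which it crosses between two
levels, and estimate each crossing to obtain a contradiction.
\end{itemize}
We resolve both with the inequality
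\begin{equation}\label{eq:idea}
a_{i-1}^3-a_i^3\le 3a_{i-1}^2(a_{i-1}-a_i)\le 3c\,\gamma_i a_{i-1}^2,
\end{equation}
valid whenever $a_{i-1}-a_i\le c\gamma_i$. Its left side telescopes, and its right
side is already known to be summable.

This paper makes three contributions:
\begin{itemize}
\item We give a short, self-contained proof of convergence to stationarity under
the assumptions of \cite{MW}.
\item We obtain the rate, both almost surely and in expectation, from the same
summability estimate.
\item We show by counterexamples which parts of the printed theorem need
correction, and prove the corrected statements.
\end{itemize}

\section{Related Work}

\subsection{Unrolled Bilevel Optimization}

Ji, Yang and Liang \cite{JYL} prove smoothness and convergence for multi-step
model-agnostic meta-learning by comparing two inner trajectories. The result
closest to the theorem of \cite{MW} is that of Likhosherstov et al.\ \cite{UFO}.
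Under nearly the same assumptions, they prove $\liminf_i\E a_i^2=0$ and the rate
$k^{-1/2+\epsilon}$ in expectation. In \cite{MW}, the selector is brought into this
framework by giving it inner learning rate zero.

We keep this last idea. Smoothness of the unrolled loss is a known fact, which we
reprove by induction on the number of inner steps.

\subsection{Nonconvex Stochastic Gradient Descent}

Summing the descent inequality is standard \cite{GL,BCN}. Bertsekas and Tsitsiklis
\cite{BT} prove that the gradient tends to zero almost surely. Orabona \cite{Ora}
simplifies their proof, and Li and Milzarek \cite{LM} give a unified version. These
works allow more general noise than ours and use martingale convergence. For
bounded stochastic gradients, the simplest route we know is that of Li and Orabona
\cite{LO}. They pass from a finite expected sum to an almost surely finite sum, as
we do. They then apply a lemma on sequences \cite[Prop.~2]{AIS},
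\cite[Lemma~A.5]{Mai}, which they prove by constructing subsequences. Almost sure
rates for square-summable learning rates are derived in \cite{SGD,LY} from a
supermartingale theorem and an auxiliary averaged sequence.

Our proof removes the lemma on sequences, the martingale theorems and the averaged
sequence. The idea behind Eq.~\eqref{eq:idea} comes from continuous time. There,
$(f^3)'=3f^2f'$ shows that a square-integrable function with bounded derivative
tends to zero. This is Tao's alternative to Barb\u{a}lat's lemma \cite{Tao}; see
also Farkas and Wegner \cite[Lemma~6]{FW}. What we add is the observation that
convexity gives a one-sided discrete version with no remainder, and that one side
suffices here.

\section{Problem Statement}

We first describe the algorithm and then recall what is claimed about it.

\subsection{The Meta-Wrapper Iteration}

Let $z=(\theta,\phi)\in\mathbb{R}^p$ collect the parameters $\theta$ of the
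predictor and $\phi$ of the selector. A task $\T$ is a pair of mini-batches drawn
from finite datasets. It determines two cross-entropy losses $\Lin,\Lout\ge0$. With
$P(\theta,\phi)=(\theta,0)$, one inner step at learning rate $\beta>0$ is the map
\[
\Phi(z)=z-\beta P\nabla\Lin(z).
\]
For $N\ge1$ inner steps and $\mu\in[0,1]$, the task loss and the objective are
\begin{equation}\label{eq:loss}
\cL_\T=\Lin+\mu\,\Lout\circ\Phi^N,\qquad \F=\E_\T\,\cL_\T\ge0,
\end{equation}
where $\Phi^N$ is the $N$-fold composition. Starting from a fixed $z_0$,
Algorithm~3 of \cite{MW} draws independent copies $\T_1,\T_2,\dots$ of $\T$ and sets
\begin{equation}\label{eq:alg}
z_i=z_{i-1}-\gamma_i g_i,\qquad g_i=\nabla\cL_{\T_i}(z_{i-1}).
\end{equation}
As in \cite{MW}, the learning rates $\gamma_i>0$ are deterministic and satisfy
$\sum_i\gamma_i=\infty$. The \emph{full-batch} case is that of a single task.
Vectors carry the Euclidean norm and matrices the operator norm, and $\Lip$ denotes
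the Lipschitz constant.

\begin{assumption}[as in \cite{MW}]\label{as}
There are $C_0,C_1,C_2>0$ such that, for every task, each $L\in\{\Lin,\Lout\}$ is
twice differentiable on $\mathbb{R}^p$ with
\[
\|\nabla L\|\le C_0,\quad\|\nabla^2L\|\le C_1,\quad\Lip(\nabla^2L)\le C_2 .
\]
\end{assumption}

\subsection{The Printed Theorem}

Put $C_{L1}=2C_1+\mu N\beta C_0C_2(\sqrt p+\beta C_1)^{N-1}$. Under
Assumption~\ref{as} and for bounded iterates, Theorem~1 of \cite{MW} claims the
following. (In (S1) we have cancelled a common factor from the threshold.)
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item The objective values are non-increasing if all $\gamma_i<4/C_{L1}$.
\item For square-summable $\gamma_i$, we have $\|\nabla\F(z_i)\|^2\to0$, and some
subsequence of the iterates tends to a stationary point.
\item For $\gamma_k=k^{-1/2}$ and each $\epsilon>0$, we have
$\min_{j<k}\|\nabla\F(z_j)\|^2=\Omega(k^{-1/2+\epsilon})$.
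\end{enumerate}

\section{Motivation}

Before proving these statements, we must settle which of them can be true. Let
$\sigma$ be the sigmoid, and consider the predictor $\sigma(\theta x)$ with scalar
$\theta$ and no dependence on $\phi$. A batch with $x=1$ and click fraction $q$ has
cross-entropy
\[
\ell(\theta)+(\tfrac12-q)\theta,\qquad \ell(\theta)=\log\bigl(2\cosh(\theta/2)\bigr).
\]
Its derivative is $\sigma(\theta)-q$, so Assumption~\ref{as} holds. The function
$\ell$ is even and strictly increasing in $|\theta|$, and
$0<\ell''\le\ell''(0)=1/4$.

\begin{example}[No positive threshold gives (S1)]\label{ex:noise}
Let the inner batch have $q=1/3$ or $q=2/3$ with equal probability. Let the outer
batch have $x=0$. Then $\F=\ell+\mu\log2$. From $\theta_0=0$ we reach
$\theta_1=\pm\gamma_1/6$, so $\F(z_1)>\F(z_0)$ for both batches, however small
$\gamma_1$ is. The iterates are bounded if all $\gamma_i\le4$: each update is then a
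non-decreasing map of $\theta$ that sends $[-\log2,\log2]$ into itself.
\end{example}

\begin{example}[The threshold fails for full batches]\label{ex:full}
Let $\Lin=\Lout=\ell$ and $N=\mu=\beta=1$. We may take $C_0=1/2$ and
$C_1=C_2=1/4$, so that $4/C_{L1}=6.4$. The objective
$\F(\theta)=\ell(\theta)+\ell(\theta-\ell'(\theta))$ is even and strictly increasing
in $|\theta|$, with $\F''(0)=25/64$. For $\gamma_1=6$ we get
$\theta_1=-\frac{43}{32}\theta_0+o(\theta_0)$, so $\F$ increases for small
$\theta_0\ne0$. Taking $\gamma_i=1/i$ afterwards keeps the iterates bounded, since
$0\le\F'(\theta)/\theta\le1/2$.
\end{example}

Thus (S1) must be corrected. Starting Example~\ref{ex:full} at $\theta_0=0$ makes
every gradient zero, so (S3) cannot be a lower bound either. Its $\Omega$ is a
misprint for $O$, which is the direction argued in \cite{MW}.

One ambiguity remains. Algorithm~3 of \cite{MW} prescribes the gradient of the task
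loss, and the descent estimate there uses that its mean is $\nabla\F$. However,
Algorithm~1 and Lemma~1 of \cite{MW} detach the inner initial value from $\theta$.
If that value is a fixed constant, our proof applies (Remark~\ref{rem:fixed}). If it
is the current $\theta$ with its derivative discarded, the update direction becomes
$V=(\nabla_\theta\Lin,\nabla_\phi\cL_\T)$, and convergence fails. A similar failure
of first-order bilevel methods is shown in \cite{UFO}.

\begin{example}[Discarding the derivative]\label{ex:detach}
Let $\Lin=\ell$, $\Lout=\ell-\theta/2$, $N=\mu=\beta=1$ and $\theta_0=0$. Then
$V(z_0)=0$, so the iterates never move, although $\F'(0)=-3/8$. This contradicts
(S2) and the upper bound in (S3).

Measuring stationarity by $V$ does not rescue (S2). Keep $N=\mu=\beta=1$, let
$z_0=(1,0)\in\mathbb{R}^2$, and put $R^2=\prod_i(1+\gamma_i^2)<\infty$. Choose a
smooth, compactly supported $\chi$ with $\chi(t)=t$ for $|t|\le2R$, and a constant
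$b>2\sup\chi^2$. Set
\[
\Lin=b+\chi(\theta)\chi(\phi),\quad \Lout=b-2\chi(\theta+\phi)\chi(\phi).
\]
Each of these losses $L$ satisfies Assumption~\ref{as} and is the cross-entropy of a
click predicted with probability $e^{-L}$. For $\|z\|<2R$ we have $\F=2b-\theta\phi$
and $V=(\phi,-\theta)$. By induction,
$\|z_k\|^2=\prod_{i\le k}(1+\gamma_i^2)\le R^2$. The iterates are bounded, yet
$\|V(z_k)\|=\|\nabla\F(z_k)\|=\|z_k\|\ge1$.
\end{example}

We therefore analyze Eq.~\eqref{eq:alg} as it is written.

\section{Methodology}

In this section, we state the theorem and explain how its proof is arranged.

\subsection{Convergence Result}

Statements (2) and (3) below are (S2) and (S3), with $O$ in place of $\Omega$ and no
added hypothesis. The mode of convergence is not specified in \cite{MW}, so we prove
both usual ones. Statement (1) is the corrected form of (S1). The full proof is in
the Appendix.

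\begin{theorem}[Convergence of Meta-Wrapper]\label{thm}
Let Assumption~\ref{as} hold, and let $z_i$ be generated by Eq.~\eqref{eq:alg}. Put
\begin{gather*}
\rho=1+\beta C_1,\qquad G=C_0(1+\mu\rho^N),\\
M=C_1+\mu\rho^{2N}(C_1+N\beta C_0C_2),\qquad K=MG^2/2 .
\end{gather*}
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The sequence $\E\F(z_i)-K\sum_{j\le i}\gamma_j^2$ is non-increasing. Moreover,
$\E\F(z_i)\le\E\F(z_{i-1})$ whenever
\[
M\gamma_i\,\E\|g_i\|^2\le2\,\E\|\nabla\F(z_{i-1})\|^2 .
\]
In particular, $\F(z_i)$ is non-increasing in the full-batch case if all
$\gamma_i\le2/M$.
\item If $\sum_i\gamma_i^2<\infty$, then $\|\nabla\F(z_i)\|^2\to0$ almost surely and
in expectation. Almost every bounded trajectory has a subsequence converging to a
stationary point of $\F$.
\item If $\gamma_k=k^{-1/2}$, then for each $\epsilon>0$ there is a random variable
$S_\epsilon$ with finite mean such that, for all $k\ge1$,
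\[
\min_{0\le j<k}\|\nabla\F(z_j)\|^2\le S_\epsilon\,k^{-1/2+\epsilon}.
\]
Hence this minimum is $O(k^{-1/2+\epsilon})$ almost surely and in expectation. The
same rate holds for $\min_{j<k}\E\|\nabla\F(z_j)\|^2$.
\end{enumerate}
\end{theorem}

By Jensen's inequality, the limit in (2) and the rate in (3) also hold for
$\|\E\nabla\F(z_i)\|^2$. The constants contain no factor of the dimension $p$. For
$\mu=0$, the full-batch threshold $2/M$ equals the printed threshold $4/C_{L1}$.

\subsection{One Series for the Limit and the Rate}

With $a_i=\|\nabla\F(z_i)\|$, the proof is built on the series
\begin{equation}\label{eq:S}
S_\epsilon=\sum_{i\ge1}i^{-\epsilon}\gamma_i\,a_{i-1}^2,\qquad\epsilon\ge0 .
\end{equation}
Telescoping the objective bounds its mean, and we can then work with one trajectory
at a time. For $\epsilon>0$, the first $k$ terms give the rate. For $\epsilon=0$,
Eq.~\eqref{eq:idea} bounds $a_k^3$ by a multiple of the terms after the $k$-th, which
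gives the limit.

\begin{remark}[Fixed inner initial value]\label{rem:fixed}
Suppose that the inner loop starts from a constant $\theta^{(0)}$. Then
$\Lout\circ\Phi^N$ in Eq.~\eqref{eq:loss} is evaluated at $(\theta^{(0)},\phi)$.
Freezing a block of variables increases neither the bound on a gradient nor its
Lipschitz constant. Thus Lemma~\ref{lem:smooth}, and with it Theorem~\ref{thm},
holds with the same constants.
\end{remark}

\section{Conclusion}

We have proved that Meta-Wrapper approaches stationarity at the intended rate, both
almost surely and in expectation. Telescoping the cube of the gradient norm gives the
limit directly, and one weighted series serves both the limit and the rate. The
printed monotonicity claim is false, and we have replaced it with a valid descent
statement.

\appendix[Proof of Theorem~\ref{thm}]

Two lemmas come first, followed by the three statements in order.
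Tab.~\ref{tab} collects the notation.

\begin{table}[h]
\centering
\caption{Notation Used in the Proof.}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$a_i$ & gradient norm $\|\nabla\F(z_i)\|$\\
$f_i$ & expected objective $\E\F(z_i)\ge0$\\
$S_\epsilon$ & the series in Eq.~\eqref{eq:S}\\
$\rho,G,M,K$ & the constants in Theorem~\ref{thm}\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:smooth}
The gradients of every $\cL_\T$ and of $\F$ are bounded by $G$ and are
$M$-Lipschitz.
\end{lemma}

\begin{proof}
The Jacobian $J=I-\beta P\nabla^2\Lin$ of $\Phi$ satisfies $\|J\|\le\rho$ and
$\Lip(J)\le\beta C_2$. For $h_n=\Lout\circ\Phi^n$ we claim
\[
\|\nabla h_n\|\le C_0\rho^n,\quad \Lip(\nabla h_n)\le\rho^{2n}(C_1+n\beta C_0C_2).
\]
The case $n=0$ is Assumption~\ref{as}. Given the claim for $n$, the chain rule
$\nabla h_{n+1}=J^\top(\nabla h_n\circ\Phi)$ yields
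$\|\nabla h_{n+1}\|\le C_0\rho^{n+1}$ and
\[
\Lip(\nabla h_{n+1})\le\rho^2\Lip(\nabla h_n)+\beta C_2\cdot C_0\rho^n .
\]
As $\rho\ge1$, the claim follows for $n+1$. This proves the lemma for
$\cL_\T=\Lin+\mu h_N$, and hence for the finite average $\F$.
\end{proof}

\begin{lemma}\label{lem:sum}
For all $i\ge1$ and $\epsilon\ge0$,
\begin{align}
f_i&\le f_{i-1}-\gamma_i\,\E a_{i-1}^2+\tfrac M2\gamma_i^2\,\E\|g_i\|^2,
\label{eq:descent}\\
\E S_\epsilon&\le f_0+K\sum_{j\ge1}j^{-\epsilon}\gamma_j^2 .\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}
Integrating the $M$-Lipschitz gradient along the segment from $z_{i-1}$ to $z_i$
gives
\[
\F(z_i)\le\F(z_{i-1})-\gamma_i\nabla\F(z_{i-1})^\top g_i
+\tfrac M2\gamma_i^2\|g_i\|^2 .
\]
Since $\E[g_i\mid z_{i-1}]=\nabla\F(z_{i-1})$, taking expectations proves
Eq.~\eqref{eq:descent}. Multiply it by $i^{-\epsilon}$, and use $\|g_i\|\le G$ and
$f_i\ge0$:
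\[
i^{-\epsilon}\gamma_i\,\E a_{i-1}^2\le
i^{-\epsilon}f_{i-1}-(i+1)^{-\epsilon}f_i+Ki^{-\epsilon}\gamma_i^2 .
\]
The differences on the right telescope, so summing over $i$ proves
Eq.~\eqref{eq:sum} by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]\mbox{}\\
\textbf{Proof of Statement (1).}
The last term of Eq.~\eqref{eq:descent} is always at most $K\gamma_i^2$. Under the
stated condition it is also at most $\gamma_i\E a_{i-1}^2$. In the full-batch case
$\|g_i\|=a_{i-1}$, so $\gamma_i\le2/M$ implies that condition.

\medskip\noindent
\textbf{Proof of Statement (2).}
By Eq.~\eqref{eq:sum}, $S_0<\infty$ almost surely. Fix such a trajectory.
Lemma~\ref{lem:smooth} gives $a_{i-1}-a_i\le M\|z_i-z_{i-1}\|\le MG\gamma_i$. By
convexity of $t^3$ on $[0,\infty)$,
\[
a_{i-1}^3-a_i^3\le3a_{i-1}^2(a_{i-1}-a_i)\le3MG\,\gamma_i a_{i-1}^2 .
\]
Summing over $k<i\le n$, we obtain
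\[
a_k^3\le a_n^3+3MG\sum_{i>k}\gamma_i a_{i-1}^2\qquad\text{for all }n>k .
\]
Here $\inf_{n>k}a_n=0$, because $S_0<\infty$ and $\sum_i\gamma_i=\infty$. Therefore
\[
a_k^3\le3MG\sum_{i>k}\gamma_i a_{i-1}^2\longrightarrow0\qquad(k\to\infty).
\]
Since $a_k\le G$, bounded convergence also gives $\E a_k^2\to0$. If the trajectory
is bounded, it has a convergent subsequence, whose limit is stationary by continuity
of $\nabla\F$.

\medskip\noindent
\textbf{Proof of Statement (3).}
By Eq.~\eqref{eq:sum}, $\E S_\epsilon\le f_0+K\sum_j j^{-1-\epsilon}<\infty$. Each of
the first $k$ weights in Eq.~\eqref{eq:S} is at least $k^{-1/2-\epsilon}$, so
\[
\frac1k\sum_{j=0}^{k-1}a_j^2\le S_\epsilon\,k^{-1/2+\epsilon}.
\]
A minimum is at most the corresponding average. Applying this before or after taking
expectations gives all the assertions.
\end{proof}

\end{document}
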